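# Universal Blind Deconvolution Is at Least as Hard as Learning with Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Given exact statistics, cumulant criteria equalize an unknown linear channel for any i.i.d. input with a non-zero higher-order cumulant. We prove that no polynomial-time method is universal in this sense, unless the learning with errors (LWE) problem is easy. Signals are real, and the channel length is of order $L$. The input density is Gaussian with a cosine ripple of amplitude $L^{-\delta}$ and frequency $\xi$, where $\delta>0$ is an arbitrarily small constant.

For $\xi=L^{\delta}$ and low noise, $L^{1+6\delta}$ samples suffice to equalize every well-conditioned channel by exhaustive search. Yet, assuming LWE, there are such channels for which no polynomial-time algorithm can tell a noiseless record of any polynomial length from white Gaussian noise, or bring the intersymbol interference below $L^{1-\delta}$.

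If LWE is exponentially hard, the onset of hardness is located within a factor $\log\log L$. Fourth-order cumulants succeed in polynomial time when $\xi^2=O(\log L)$, and every polynomial-time method fails when $\xi^2\gg\log L\log\log L$. A similar gap holds for typical channels with independent Gaussian taps and a power-law delay profile, in weak noise.

## I. Introduction

A blind equalizer must undo an unknown linear time-invariant channel using only its output. The input is a sequence of independent identically distributed (i.i.d.) symbols. The output spectrum gives the magnitude of the transfer function, and the phase has to be extracted from the non-Gaussian features of the input.

The paper by Benveniste, Goursat and Ruget [1] shows that it is enough to restore the marginal distribution of the symbols. The paper by Lii and Rosenblatt [2] recovers the phase from higher-order spectra. The report by Shalvi and Weinstein [3] shows that the variance and any one non-zero higher cumulant suffice, and that for real signals the resulting criteria have no spurious local maxima. These criteria are called universal, since the input law is otherwise arbitrary. Their analysis uses exact statistics. It leaves open whether universality survives when the data and the computation are limited.

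The finite-sample results known to us concern inputs that are visibly non-Gaussian, or restricted classes of algorithms. The paper by Shi and Chi [4] gives polynomial guarantees for Bernoulli–Gaussian inputs. For independent component analysis with kurtosis bounded away from zero, Auddy and Yuan [5] find a gap between linear and quadratic sample size for low-degree polynomial algorithms. Low-degree bounds for detecting higher cumulants are given in [6].

The closest work is on "Gaussian pancakes" [7]. Bruna, Regev, Song and Tang [8] prove that a hidden periodic direction in otherwise Gaussian independent vectors is as hard to find as solving lattice problems. Gupte, Vafa and Vaikuntanathan [9] derive this from LWE, and use sparse secrets to reach a polylogarithmic number of pancakes. These instances are not channel outputs. In deconvolution, every time shift of the hidden filter carries the same non-Gaussian law, and the shifts overlap. Moreover, the spectrum reveals the magnitude of the filter to any inverse-polynomial accuracy. We know of no earlier hardness theorem for blind deconvolution with i.i.d. input under a standard cryptographic assumption.

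In this paper we embed LWE in a single stationary record. The main new tool is a family of exactly all-pass filters that depends linearly on the LWE key. The shifts of its components to a sparse random set of times are nearly orthogonal, so independent LWE samples can be written into one record although the windows overlap. The resulting hardness statement is Theorem 1. Theorem 2 shows that the same instances are statistically easy at low noise. Theorem 3 gives the matching polynomial-time range. Theorem 4 passes from the constructed channels to random multipath.

The hardness results are conditional on LWE, and the input law changes with $L$. We claim nothing for a fixed constellation.

## II. Mathematical Preliminaries

Convolution is denoted by $\circ$, the unit sample at $l$ by $e_l$, and $\mathbb T=\mathbb R/\mathbb Z$. Norms of functions of $\omega$ use the measure $d\omega/2\pi$. The letter $K$ is a large constant that may change from line to line. A quantity is *negligible* if it decays faster than every power of $1/L$. Distances between laws are in total variation. Algorithms may be randomized and non-uniform. Real numbers are handled to polynomially many bits, and we ignore the rounding errors.

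Let $\varphi$ be the standard normal density. For $0\le\rho\le1/2$ and $\xi\ge2$, let $\mu(\rho,\xi)$ be the law with density

$$\varphi(a)\,\frac{1+\rho\cos\xi a}{1+\eta},\qquad \eta=\rho e^{-\xi^2/2}. \tag{1}$$

We use the following properties.

**(p.1)** The characteristic function is $e^{-t^2/2}(1+\eta\cosh\xi t)/(1+\eta)$. With $\zeta=\eta/(1+\eta)$, the variance is $1-\zeta\xi^2$ and the fourth cumulant is $\kappa_4=\zeta(1-3\zeta)\xi^4\ge\eta$. In particular, the fourth-order criterion of [3] applies whenever $\rho>0$.

**(p.2)** $\mu(\rho,\xi)=(1-\beta)N(0,1)+\beta\,\mu(\frac12,\xi)$, where $\beta=\rho(2+e^{-\xi^2/2})/(1+\eta)\le3\rho$.

**(p.3)** A symbol with law (1) can be written as $a'+a''/\xi$, with $a''$ standard normal and independent of $a'$. Indeed, put $v=1-\xi^{-2}$. By (p.1), we may give $a'$ the density proportional to $e^{-x^2/2v}\bigl(1+\rho e^{1/(2v)}\cos(\xi x/v)\bigr)$, which is non-negative.

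**(p.4)** If $F$ is a $\Lambda$-Lipschitz function of independent variables that have law (1) or are standard normal, then $\Pr(|F-EF|>u)\le2e^{-u^2/(K\Lambda^2)}$. This is because (1) is a bounded perturbation of $\varphi$, and so obeys a logarithmic Sobolev inequality with an absolute constant [10, Ch. 5].

**(p.5)** In any dimension, the distance between $N(m,\Sigma)$ and $N(0,I)$ is at most $K(\|m\|+\|\Sigma-I\|_{\rm HS})$.

**(p.6)** Call a function *smooth at scale $R$* if its $r$-th derivative is bounded by $K(KR)^r r!^2$ for all $r\ge 0$. This Gevrey condition is preserved by products and by composition with $\sin$ and $\cos$. For $0<\tau\le1/4$ there is a pulse $\chi_\tau:\mathbb R\to[0,1]$, smooth at scale $1/\tau$, which is supported in $[0,1]$ and equals 1 on $[\tau,1-\tau]$. If a transfer function is smooth at scale $R$, repeated integration by parts bounds its tap at time $t$ by $K\exp(-K^{-1}\sqrt{|t|/R})$.

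We now state the computational assumptions. Given $\ell$, let $q$ be the least prime above $\ell^4$, and let $\alpha=\ell^{-3}$. An LWE instance is a pair $(W,u)$, with $W$ uniform in $\mathbb Z_q^{M\times\ell}$ and $M$ chosen by the algorithm. Either $u$ is uniform in $\mathbb T^M$, or

$$u=Wr/q+e \pmod 1,\qquad r\text{ uniform in }\mathbb Z_q^\ell,\quad e\sim N(0,\alpha^2I).$$

The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

**(P)** Every polynomial-time test has advantage smaller than every power of $1/\ell$, for large $\ell$.

**(E)** For some $\gamma>0$ and all large $\ell$, no test running in time $2^{\gamma\ell}$ has advantage $2^{-\gamma\ell}$.

Assumption (P) is the standard one, and is supported by a quantum reduction from worst-case lattice problems [11]. Assumption (E) says that the known attacks, which take exponential time, have the right order.

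## III. Development of the Reduction

We consider the following system.

(i) The input $a_t$ is i.i.d. with law $\mu(\rho,\xi)$.

(ii) The output is $y=h\circ a+\sigma v$, where $v$ is independent unit white Gaussian noise and $0\le\sigma\le1$. We write $h\in\mathcal H_L$ if $h$ is supported on $[-L,L]$ and $\frac12\le|H(\omega)|\le2$.

(iii) The receiver sees $y_1,\dots,y_N$. It knows $L,\rho,\xi,\sigma$ and the distribution of the channel. It returns a non-zero equalizer $c$ with finitely many taps.

With $s=c\circ h$, the intersymbol interference and the interference-plus-noise ratio are

$$\mathrm{ISI}(s)=\frac{\|s\|^2-\|s\|_\infty^2}{\|s\|_\infty^2},\qquad \mathcal E(c)=\mathrm{ISI}(s)+\frac{\sigma^2\|c\|^2}{\|s\|_\infty^2}. \tag{2}$$

Fix integers $k,n$ and put $d=kn$. A *key* is a vector $b=(b_{j,v})\in\{0,\pm1\}^{k\times n}$ with exactly one non-zero entry for each $j$. There are $(2n)^k$ keys. Put $\tilde b=(1,b)$ and

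$$p_b(x)=1+\tfrac12\cos2\pi\langle\tilde b,x\rangle,\qquad x\in\mathbb T^{d+1}.$$

The first lemma adapts the small-secret reductions of [12], [13] and [9].

**Lemma 1.** Suppose that $(2n)^k\ge q^\ell e^{2\ell}$ and $(k+1)\alpha\le1/6$. Draw a uniform key $b$, and then $P$ independent vectors with density $p_b$. A test that distinguishes them from independent uniform vectors with advantage $\epsilon$ gives an LWE test with advantage at least $(\epsilon-e^{-\ell})/2P$. The additional cost is polynomial in $P,d,\ell$.

*Proof:* Let $Q_bu=(-\langle b,u\rangle,u)$. This is an integer matrix with $\|Q_b\|^2=k+1$. Let $\nu\sim N(0,(k+1)\alpha^2I_{d+1})$. Consider four ensembles of $P$ vectors in $\mathbb T^{d+1}$. In each, $u,r,\nu$ are drawn afresh for every vector, while $b,W,W'$ are uniform and shared:

1. $Q_bu+\nu$, with $u$ uniform in $\mathbb T^d$;
2. $Q_bWr/q+\nu$, with $W\in\mathbb Z_q^{d\times\ell}$;
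3. $W'r/q+\nu$, with $W'\in\mathbb Z_q^{(d+1)\times\ell}$;
4. uniform vectors.

Choose $b$, and map a vector $u$ to $Q_bu+N\bigl(0,\alpha^2((k+1)I-Q_bQ_b^T)\bigr)$. This sends LWE vectors to ensemble 2. It sends uniform vectors to ensemble 1, because a uniform $u$ has the same law as $u+e$. Ensembles 3 and 4 are obtained from LWE vectors and uniform vectors by adding noise. In both comparisons, replacing the $P$ vectors one at a time gives an ordinary LWE test and divides the advantage by $P$.

For distinct keys $b,b'$, the vector $(b-b')^TW$ is uniform in $\mathbb Z_q^\ell$, since $q$ is an odd prime. By the leftover hash lemma [14], $(W,b^TW)$ is within $\frac12\sqrt{q^\ell/(2n)^k}\le e^{-\ell}$ of uniform. So ensembles 2 and 3 are within $e^{-\ell}$.

It remains to turn ensemble 1 into $p_b$. Its density depends only on $\langle\tilde b,x\rangle$, which is a wrapped normal variable with first Fourier coefficient $\theta=e^{-2\pi^2(k+1)^2\alpha^2}\ge\frac12$. Add to the first coordinate an independent variable with density $1+(2\theta)^{-1}\cos2\pi x$. The result has density $p_b$. The same operation leaves ensemble 4 uniform. Q.E.D.

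We next build the filters. Let $D\ge d+1$ be a large integer, and put

$$J=D^{10},\qquad \tau=D^{-4},\qquad L_0=D^{18}.$$

Divide $[0,\pi]$ into $J$ equal bands, and let $\psi_m(\omega)=\frac\pi4\chi_\tau(J\omega/\pi-m)$ for $0\le m<J$. Independently for each band, draw a uniform label $j(m)\in\{1,\dots,k\}$ and uniform signs $\varepsilon_{m,1},\dots,\varepsilon_{m,n}$. On $[0,\pi]$ define

$$A_0=\cos\sum_m\psi_m,\qquad A_{j,v}=i\sum_{m:\,j(m)=j}\varepsilon_{m,v}\sin\psi_m,\qquad U_b=A_0+\sum_{j,v}b_{j,v}A_{j,v}. \tag{3}$$

Extend these functions by conjugate symmetry, so that their taps are real.

Let $P>2L_0$. Call $\Omega\subset\mathbb Z_P$ *sparse* if every arc of $2L_0+1$ points contains at most $D$ of its elements. Let $\mathbf A$ be the matrix whose rows are the impulse responses of the $d+1$ filters $A_\nu$, wrapped modulo $P$ and shifted to each $t\in\Omega$.

**Lemma 2.** For every key, $|U_b|\equiv1$ and $U_b$ is smooth at scale $D^{14}$. With probability at least $1-e^{-D}$, every sparse $\Omega$ satisfies

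$$\mathbf A\mathbf A^T\succeq I/4k. \tag{4}$$

*Proof:* On band $m$ we have $U_b=\cos\psi_m\pm i\sin\psi_m$. With (p.6), this gives the first claim.

Consider the correlations

$$R_{\nu\nu'}(t)=\frac1\pi\,\mathrm{Re}\int_0^\pi A_\nu\overline{A_{\nu'}}\,e^{it\omega}\,d\omega .$$

Replacing each $\psi_m$ by $\pi/4$ on its whole band changes them by at most $4\tau$. After this replacement, each is a sum of $J$ independent terms bounded by $1/2J$. Its mean is zero unless $\nu=\nu'$ and $t=0$. In that case the mean is $1/2$ for $\nu=0$ and $1/2k$ otherwise.

By Hoeffding's inequality, a deviation larger than $D^{-4}$ has probability at most $2e^{-2D^2}$. There are at most $3D^{20}$ triples $(\nu,\nu',t)$ with $|t|\le L_0$. Hence, with probability at least $1-e^{-D}$, all these correlations are within $5D^{-4}$ of the stated means. By (p.6), also $\sum_{|t|>L_0}|R_{\nu\nu'}(t)|\le D^{-4}$.

The entries of $\mathbf A\mathbf A^T$ are these correlations wrapped modulo $P$. Thus it differs from a diagonal matrix with entries at least $1/2k$ by a symmetric matrix whose absolute row sums are at most

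$$(d+1)(5D\cdot D^{-4}+D^{-4})\le6D^{-2}\le1/4k .$$

This proves (4). Q.E.D.

The next lemma writes prescribed residues into a Gaussian vector. It uses the sequential lattice sampler analyzed in [15].

**Lemma 3.** Let $\mathbf A$ be an $M\times P$ matrix that satisfies (4), and let $\xi^2\ge8k\ell$. There is an efficient randomized map from $\mathbb T^M$ to $\mathbb R^P$ with the following property. If its input has density $p$, its output is within $KMe^{-\ell}$ of the law with density proportional to

$$e^{-\|y\|^2/2}\,p\bigl(\xi\mathbf Ay/2\pi\bmod1\bigr). \tag{5}$$

*Proof:* For standard normal $y$, the vector $w=\xi\mathbf Ay/2\pi$ has a normal density $\Phi$ with covariance at least $(\ell/2\pi^2)I$. So the variance of each coordinate, given the preceding ones, is at least $\ell/2\pi^2$.

Given the input $x$, draw $w_1,\dots,w_M$ in turn. Choose $w_i\in x_i+\mathbb Z$ with probability proportional to its conditional normal density. By Poisson summation, each normalizing sum $Z_i$ lies within $2\sum_{j\ge1}e^{-\ell j^2}\le3e^{-\ell}$ of 1. The resulting $w$ has density $\Phi(w)\,p(w\bmod1)/\prod_iZ_i$.

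Finally, draw $y$ from the standard normal law conditioned on $\xi\mathbf Ay/2\pi=w$. Its density is proportional to (5) divided by $\prod_iZ_i$, which gives the bound. Q.E.D.

**Theorem 1.** Fix $0<\delta<1/10$. Let $\rho\le L^{-\delta}$ and $\xi\le L^{O(1)}$. Suppose that one of the following holds:

(H1) assumption (P), and $\xi\ge L^\delta$;

(H2) assumption (E), and $\xi^2/(\log L\log\log L)\to\infty$.

Then there is an efficiently samplable distribution on $\mathcal H_L$ such that, for every $\sigma\in[0,1]$ and every polynomial record length $N$:

(a) Every polynomial-time test has negligible advantage in distinguishing $y_1,\dots,y_N$ from white Gaussian noise of variance $1+\sigma^2$.

(b) Every polynomial-time receiver leaves $\mathrm{ISI}(c\circ h)>L^{1-\delta}$, except with negligible probability.

*Proof:* The reduction can add the noise itself, so we take $\sigma=0$.

*Parameters.* Given $n$ and $\ell$, put $k=\lceil(\ell\log q+2\ell)/\log2n\rceil$ and $D=\max(kn+1,\ell)$. We need

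$$\ell/\log L\to\infty,\quad k+1\le\ell^2,\quad D^{19}\le\min(1/\rho,\,L^{\delta/2}),\quad 8k\ell\le\xi^2. \tag{6}$$

Under (H1), take $n=1$ and $\ell=\lfloor L^{\delta/80}\rfloor$. Then $k=O(\ell\log\ell)$ and $D\le L^{\delta/40}$.

Under (H2), take $n=\lfloor L^{\delta/80}\rfloor$ and $\ell=\lceil\lambda\log L\rceil$, where $\lambda\to\infty$ slowly. Then $k=O(\lambda\log\log L)$ and $D\le L^{\delta/40}$. Also $k\ell=O(\lambda^2\log L\log\log L)$, which is $o(\xi^2)$ if $\lambda$ grows slowly enough.

In both cases (6) holds for large $L$. Moreover, $L^{O(1)}$ is polynomial in $\ell$ in the first case and is $2^{o(\ell)}$ in the second. By Lemma 1, no test running in time $L^{O(1)}$ distinguishes $L^{O(1)}$ samples of $p_b$ from uniform vectors with non-negligible advantage.

*The channel.* Put $J'=\lfloor L^{1-\delta/4}\rfloor$. With independent uniform signs, define on $[0,\pi]$

$$G_1=\exp\Bigl(\frac{i\pi}2\sum_{m=0}^{J'-1}\varepsilon'_m\,\chi_{1/4}\bigl(\tfrac{J'\omega}{\pi}-m\bigr)\Bigr),\qquad G_2=\exp\Bigl(\frac{i\pi}2\sum_{m=0}^{J'-2}\varepsilon''_m\,\chi_{1/4}\bigl(\tfrac{J'\omega}{\pi}-m-\tfrac12\bigr)\Bigr).$$

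Extend them by conjugate symmetry, and let $G=G_1G_2$. Draw the filters (3) and a uniform key $b$. The filter $h^\infty=g\circ u_b$, with transfer function $GU_b$, is all-pass and smooth at scale $J'$. Let $h$ be its restriction to $[-L,L]$. By (p.6), $\|h-h^\infty\|_1$ is negligible, so $h\in\mathcal H_L$.

*The simulation.* Put $P=N+2L$. We are given vectors $x_t\in\mathbb T^{d+1}$, $t\in\mathbb Z_P$, which are either uniform or drawn from $p_b$ for an unknown key.

Draw $g$ and the filters $A_\nu$. Draw $\Omega$ by including each point of $\mathbb Z_P$ independently with the probability $\beta$ of (p.2). Since $\beta(2L_0+1)\le1$, the set is sparse except with probability at most $P/(D+1)!$. So (4) holds except with negligible probability.

Apply Lemma 3 to $(x_t)_{t\in\Omega}$, and call the output $y'$. Convolve $y'$ cyclically with $g$, and report the first $N$ coordinates.

Cyclic convolution with a wrapped all-pass filter is an orthogonal map. If the $x_t$ are uniform, the reported record is therefore white Gaussian noise and independent of $g$, up to a negligible distance.

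Suppose instead that the $x_t$ have density $p_b$. Let $\mathbf U$ be cyclic convolution with $u_b$, and put $z=\mathbf U^Ty'$. By the linearity of (3) in the key, the density (5) becomes

$$e^{-\|z\|^2/2}\prod_{t\in\Omega}\bigl(1+\tfrac12\cos\xi z_t\bigr). \tag{7}$$

Thus the $z_t$ are independent, with law $\mu(\frac12,\xi)$ on $\Omega$ and $N(0,1)$ elsewhere. Averaging over $\Omega$ and using (p.2), they are i.i.d. with law $\mu(\rho,\xi)$.

The reported record is then $T'z$, up to a negligible distance, where $T'$ consists of $N$ rows of the cyclic convolution with $h^\infty$. The true record involves exactly $P$ consecutive symbols. It has the law of $Tz$, where $\|T-T'\|\le\|h-h^\infty\|_1$ and $T'T'^T=I$. Split $z$ as in (p.3), condition on its first part, and apply (p.5). The distance between $Tz$ and $T'z$ is at most $K\xi P\|h-h^\infty\|_1$, which is negligible.

So the simulation reproduces the joint law of the channel and the record. This proves (a).

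*The equalizer.* Run the receiver on the reported record, and normalize its output to $\|c\|=1$. If $\mathrm{ISI}(c\circ h)\le L^{1-\delta}$, then $\|c\circ h\|_\infty^2\ge L^{\delta-1}/8$. By (p.6) and Cauchy–Schwarz, $\|u_b\|_1^2\le3L_0\le3L^{\delta/2}$. Hence

$$\|c\circ g\|_\infty^2\ge L^{-1+\delta/2}/K. \tag{8}$$

Condition (8) can be checked without the key. It remains to show that it has negligible probability when $c$ is independent of $g$. Fix $c$ and write

$$G=(G_1-EG_1)G_2+EG_1\,(G_2-EG_2)+EG_1\,EG_2 .$$

The last term vanishes outside a set of relative measure $1/J'$, because $EG_1$ and $EG_2$ vanish on the plateaus of their pulses. It contributes at most $J'^{-1/2}$ to each tap of $c\circ g$.

Given $G_2$, the first term contributes a sum $\sum_m\varepsilon'_m\,r_{m,t}$ to tap $t$, where $r_{m,t}$ is an integral over band $m$ and its mirror image. Put $V_t=\sum_mr_{m,t}^2$. Cauchy–Schwarz gives $V_t\le1/J'$, and Parseval's identity gives $\sum_tV_t\le1$. By Khintchine's inequality, for every integer $p\ge1$,

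$$\sum_tE\Bigl(\sum_m\varepsilon'_m r_{m,t}\Bigr)^{2p}\le K_p\sum_tV_t^p\le K_pJ'^{\,1-p}.$$

The second term obeys the same bound. By Markov's inequality, (8) has probability at most $K_pJ'L^{-p\delta/4}$ for every $p$.

A receiver that succeeds with non-negligible probability would therefore distinguish $p_b$ from the uniform law. This proves (b). Q.E.D.

The unequalized channel has $\mathrm{ISI}(h)\le2L$. Theorem 1 thus says that an efficient receiver gains at most a factor $2L^\delta$ over doing nothing. This applies to every criterion that is estimated and maximized in polynomial time, whatever its landscape under exact statistics.

*Comment:* Under (E), conditions (6) also hold with $n=1$, $\ell=\lceil\log^2L\rceil$ and $\rho=1/\xi=(\log L)^{-60}$. So (a) and (b) hold for that input as well.

## ALGORITHMS THAT SUCCEED

We first show that the obstruction in Theorem 1 is computational. Let $\mathcal C$ be the set of equalizers supported on $[-\Lambda,\Lambda]$ with $\sup|C(\omega)|\le B$, where $B\ge1$. Let $\mathcal N\subset\mathcal C$ be a Euclidean net of mesh $1/(10B\xi)$, with at most $(30B^2\xi)^{2\Lambda+1}$ points. For $N$ consecutive outputs of $z=c\circ y$, consider the criterion

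$$\max_{c\in\mathcal N}\ \frac1N\sum_t\cos\xi z_t\qquad\text{subject to}\qquad0.9\le\Bigl(\frac1N\sum_tz_t^2\Bigr)^{1/2}\le1.1. \tag{9}$$

**Theorem 2.** There is an absolute constant $K_0$ with the following property. Let $0<\rho\le1/K_0$, $\xi^2\ge K_0\log(1/\rho)$ and $\sup|H|\le B$. Suppose that some $c^*\in\mathcal C$ satisfies

$$\|c^*\circ h-e_0\|^2+\sigma^2\|c^*\|^2\le\xi^{-2}. \tag{10}$$

If $N\ge K_0\Lambda B^4\xi^2\rho^{-2}\log(B\xi)$, then with probability at least $1-e^{-\Lambda}$ the solution of (9) has $\mathcal E(c)\le12/\xi^2$.

*Proof:* For fixed $c$, the vector of outputs is a linear image of $(a,v)$ with operator norm at most $2B^2$. So both statistics in (9) are Lipschitz with constant $2B^2\xi/\sqrt N$. Apply (p.4) and a union bound over $\mathcal N$. With the stated probability, the first statistic is always within $\rho/100$ of $E\cos\xi z_0$, and the second is always within $0.02$ of $(Ez_0^2)^{1/2}$.

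Put $V=\|s\|^2+\sigma^2\|c\|^2$. By (p.1), $Ez_0^2$ lies between $0.99V$ and $V$, and

$$E\cos\xi z_0=e^{-\xi^2V/2}\prod_l\frac{1+\eta\cosh\xi^2s_l}{1+\eta}. \tag{11}$$

Every factor in the product is at least 1. Keeping only $l=0$ gives

$$E\cos\xi z_0\ge\frac{\rho}{2(1+\eta)}\exp\Bigl(-\frac{\xi^2}2\bigl(\|s-e_0\|^2+\sigma^2\|c\|^2\bigr)\Bigr).$$

At the net point nearest to $c^*$, the left side of (10) is at most $(1.15/\xi)^2$. That point is therefore feasible and has $E\cos\xi z_0\ge\rho/4$. Consequently, the solution of (9) has $E\cos\xi z_0\ge\rho/5$ and $0.7\le V\le1.3$.

We now bound (11) from above. Since $\cosh u-1\le u^2e^{|u|}/2$, the taps with $|s_l|\le0.4$ contribute a total factor of at most $\exp(\xi^4e^{-\xi^2/10})\le2$. There are at most eight other taps, and each contributes at most $1+\rho e^{\xi^2(|s_l|-1/2)}$. Expand this product and complete the squares. With $\Delta=\min_{l,\pm}\|s\pm e_l\|^2+\sigma^2\|c\|^2$, we obtain

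$$\rho/5\le2\bigl(e^{-0.35\xi^2}+8\rho e^{-\xi^2\Delta/2}+256\rho^2\bigr).$$

For large $K_0$, the first and last terms contribute at most $\rho/10$. Hence $\Delta\le11/\xi^2$, and $\mathcal E(c)\le\Delta/(1-\sqrt\Delta)^2\le12/\xi^2$. Q.E.D.

**Corollary 2.1.** Let $\rho,\xi$ be as in Theorem 2, and let $\sigma\le1/(4\xi)$. For every $h\in\mathcal H_L$, a record of length $O(L\xi^3\rho^{-2}\log\xi)$ suffices to reach $\mathcal E(c)\le12/\xi^2$ with probability at least $1-e^{-L}$.

*Proof:* The Fejér mean of order $\Lambda$ of a function $X$ is bounded by $\sup|X|$, and is within $\|X'\|/\Lambda$ of $X$ in $L^2$. Apply this to $X=1/H$, for which $\|X'\|\le8L$. With $B=2$ and $\Lambda=\lceil32\xi L\rceil$, condition (10) holds. Q.E.D.

For $\rho=L^{-\delta}$ and any $\xi\le L^\delta$ covered by Theorem 1, the corollary needs at most $L^{1+6\delta}$ samples. For the input in the comment after Theorem 1, it needs $L(\log L)^{O(1)}$ samples.

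We next show that a slower ripple makes the problem easy. The method is the phase recursion of [2]. A similar use of an exponentially small moment appears in [8].

**Theorem 3.** Let $\rho\ge L^{-O(1)}$ and $\xi^2=O(\log L)$. A polynomial-time receiver using fourth-order cumulants achieves $\mathrm{ISI}\le1/L$ with probability $1-o(1)$, for every $h\in\mathcal H_L$ and every $\sigma\le1$.

*Proof:* By (p.1), $\kappa_4\ge L^{-O(1)}$. The trispectrum of $y$ is

$$\mathcal T(\omega_1,\omega_2,\omega_3)=\kappa_4H(\omega_1)H(\omega_2)H(\omega_3)\overline{H(\omega_1+\omega_2+\omega_3)}.$$

It has $O(L^3)$ Fourier coefficients. The process $y$ is $2L$-dependent and has bounded eighth moments. By Chebyshev's inequality, polynomially many samples determine $\mathcal T$ uniformly to any prescribed inverse-polynomial relative accuracy.

Put $P=8L$ and $\theta=2\pi/P$. Then

$$R_m=\frac{\mathcal T(m\theta,\theta,0)}{\mathcal T(m\theta,-m\theta,0)}=\frac{H(\theta)}{H(0)}\cdot\frac{\overline{H((m+1)\theta)}}{\overline{H(m\theta)}}.$$

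The product of $R_0,\dots,R_{P-1}$ is $(H(\theta)/H(0))^P$. If $\nu$ is any $P$-th root of this product, then for some integer $j$ and all $r$,

$$\prod_{m<r}\overline{(R_m/\nu)}=e^{ijr\theta}H(r\theta)/H(0).$$

Relative errors add over at most $P$ factors. An inverse discrete Fourier transform therefore gives a cyclic shift of $h/H(0)$, with an error $\epsilon$ that is any prescribed inverse polynomial.

Keep the arc of $2L+1$ points with the most energy. The shifted channel has norm at most $2\epsilon$ outside this arc, and the arc meets the arc that supports it in a single interval. So we obtain a delayed copy of $h/H(0)$ with error $O(\epsilon)$. The Fejér mean of order $L^2$ of its inverse has $\mathrm{ISI}=O(L^{-2})$ when $\epsilon$ is small enough. Q.E.D.

Under (E) and with $\rho=L^{-\delta}$, Theorems 1 and 3 place the computational threshold for $\xi^2$ between $\log L$ and $\log L\log\log L$. Up to that last factor, fourth-order statistics cover the whole range of this family in which any polynomial-time method succeeds on all of $\mathcal H_L$.

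## EFFECT OF RANDOM MULTIPATH

The channels of Theorem 1 were built for the reduction. We now consider the real analogue of Rayleigh fading. Let the taps $f_t$, $t\in\mathbb Z$, be independent centered Gaussian variables with variances

$$\pi_t\propto(1+|t|/L)^{-4},\qquad\sum_t\pi_t=1. \tag{12}$$

**Theorem 4.** Fix $0<\delta<1/10$. Let $\rho=L^{-\delta}$, $\xi\le L^\delta$ and $L^{-O(1)}\le\sigma\le L^{-5\delta}$. Suppose that (H1) or (H2) holds. For the channel (12), each of the following holds with probability $1-o(1)$:

(a) Criterion (9) reaches $\mathcal E(c)\le12/\xi^2$ from $L^{1+27\delta}$ samples.

(b) Any given polynomial-time receiver, with any polynomial record length, leaves $\mathcal E(c)>L^{1/2-2\delta}$.

*Proof:* (a) At each frequency, $E|F|^2=1$ and $E|F'|^2\le KL^2$. Bounding $\sup|F|^r$ by the mean of $|F|^r$ plus its total variation gives $E\sup|F|^r\le K_rL$ for every $r\ge2$. Thus $\sup|F|\le L^\delta$ and $\|F'\|\le L^{1+\delta}$ with probability $1-o(1)$.

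Put $\tau=L^{-3\delta}$ and $X=\overline F/(|F|^2+\tau^2)$. Then $|X|\le1/\tau$ and $|X'|\le|F'|/\tau^2$. At each frequency, the real or the imaginary part of $F$ has variance at least $1/2$. Hence $E\|XF-1\|^2\le K\tau$, and $\|XF-1\|\le1/(2\xi)$ with probability $1-o(1)$.

Take $B=L^{3\delta}$ and $\Lambda=\lceil L^{1+10\delta}\rceil$. The Fejér mean of $X$ of order $\Lambda$ satisfies (10), and Theorem 2 applies.

(b) Use the channels $h$ and $h^\infty$ of Theorem 1 with length parameter $L_1=\lfloor L^{1/2-\delta}\rfloor$. We first show that $f\circ h^\infty$ has almost the same law as $f$.

Let $\Sigma=\mathrm{diag}(\pi_t)$, and let $\mathbf H$ be the orthogonal operator of convolution with $h^\infty$. Then $\Sigma^{-1/2}\mathbf H\Sigma^{1/2}=\mathbf H+\mathbf D$, where

$$|\mathbf D_{t+r,t}|=|h^\infty_r|\,\Bigl|\Bigl(\frac{L+|t+r|}{L+|t|}\Bigr)^2-1\Bigr|\le\frac{|h^\infty_r|\,|r|\,(2+|r|/L)}{L+|t|}.$$

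By (p.6), $\|\mathbf D\|_{\rm HS}^2\le KL_1^2/L=o(1)$. By (p.5), the two laws are at distance $o(1)$, uniformly in $h^\infty$.

Suppose that a receiver achieves $\mathcal E(c)\le L^{1/2-2\delta}$ on (12) with probability bounded away from zero, for infinitely many $L$. We use it to equalize $h$. Draw the restriction $f^R$ of $f$ to $[-R,R]$. Filter a noiseless record of $h\circ a$ by $f^R$, add noise of level $\sigma$, and run the receiver.

Since $E\|f-f^R\|_1\le KL^{3/2}/R$, a polynomial choice of $R$ gives

$$\|f^R\circ h-f\circ h^\infty\|_1=o(\sigma/NL)$$

with probability $1-o(1)$. By (p.5), the simulated record is then within $o(1)$ of the output of the channel $f\circ h^\infty$. So the receiver still succeeds for that channel with probability bounded away from zero.

When it succeeds, put $s=c\circ f\circ h^\infty$. By (2), $\|c\|\le L\|s\|_\infty/\sigma$. Hence $c\circ f^R\circ h$ differs from $s$ by $o(\|s\|_\infty)$ in norm. The equalizer $c\circ f^R$ therefore leaves ISI at most $2L^{1/2-2\delta}<L_1^{1-\delta}$ on $h$. This contradicts Theorem 1(b). Q.E.D.

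Two questions remain open here. One is the factor $\log\log L$ in the threshold. The other is whether the ripple amplitude can be constant. The present reduction uses $d+1$ dimensions of the record for each rippled symbol, so it requires $\rho\to0$.

## References

[1] A. Benveniste, M. Goursat and G. Ruget, "Robust identification of a nonminimum phase system: blind adjustment of a linear equalizer in data communications," IEEE Trans. Automat. Contr., Vol. 25, 1980.

[2] K. S. Lii and M. Rosenblatt, "Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes," Ann. Statist., Vol. 10, 1982.

[3] O. Shalvi and E. Weinstein, "Universal criteria for blind deconvolution," Woods Hole Oceanog. Inst. Tech. Rept. WHOI-90-08, 1990.

[4] L. Shi and Y. Chi, "Manifold gradient descent solves multi-channel sparse blind deconvolution provably and efficiently," arXiv:1911.11167.

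[5] A. Auddy and M. Yuan, "Large dimensional independent component analysis: statistical optimality and computational tractability," arXiv:2303.18156.

[6] R. Tang, Y. Han and A. R. Zhang, "Statistical and computational limits for cumulant tensor inference: a regime in which efficient detection is harder than efficient estimation," arXiv:2603.26029.

[7] I. Diakonikolas, D. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," Proc. FOCS, 2017.

[8] J. Bruna, O. Regev, M. J. Song and Y. Tang, "Continuous LWE," Proc. STOC, 2021.

[9] A. Gupte, N. Vafa and V. Vaikuntanathan, "Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures," Proc. FOCS, 2022.

[10] M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., 2001.

[11] O. Regev, "On lattices, learning with errors, random linear codes, and cryptography," J. ACM, Vol. 56, 2009.

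[12] S. Goldwasser, Y. Kalai, C. Peikert and V. Vaikuntanathan, "Robustness of the learning with errors assumption," Proc. ICS, 2010.

[13] D. Micciancio, "On the hardness of learning with errors with binary secrets," Theory of Computing, Vol. 14, 2018.

[14] J. Håstad, R. Impagliazzo, L. Levin and M. Luby, "A pseudorandom generator from any one-way function," SIAM J. Comput., Vol. 28, 1999.

[15] C. Gentry, C. Peikert and V. Vaikuntanathan, "Trapdoors for hard lattices and new cryptographic constructions," Proc. STOC, 2008.
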